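# DENOISING CORESETS FOR CLUSTERING UNDER KNOWN ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each of the $n$ points of a dataset $P\subset\mathbb R^d$ is observed once, with independent additive noise of a known law. A coreset of the noisy points can be a poor coreset of $P$, however large $n$ is. We show how to remove this error without separation, balance or mixture assumptions, and we nearly determine how the required $n$ grows with the number $k$ of centers. Fix a small accuracy $\varepsilon$.

First, let $P$ lie in a known ball of radius $R$, and let the noise have independent subexponential coordinates of scale $O(R)$. For fixed $z$, $\mathrm{poly}(d)\,k^{O(\log\log k)}$ points and time suffice to preserve every $(k,z)$-clustering cost within $\varepsilon(\mathrm{cost}+nR^z)$. For Gaussian noise of standard deviation $R$ and $d\ge 8\log_2k$, $k^{\Omega(\log\log k)}$ points are necessary.

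Second, let $P$ be arbitrary and let the noise be $N(0,\sigma^2I)$. An inefficient estimator preserves every $k$-means cost within $\varepsilon(\mathrm{cost}+n\sigma^2)$ from $\mathrm{poly}(d)\exp(\tilde O(k^{1/3}))$ points. For $d\ge k$, the exponent $1/3$ cannot be lowered.

Both upper bounds rest on a dimension-free fact. The moments of degree at most $2m$ of a distribution on the unit ball determine its $k$-means cost, for every center set in the ball, up to $O(\sqrt{\log k/m})$.

## 1 INTRODUCTION

In $(k,z)$-CLUSTERING, a set $C$ of at most $k$ centers is charged $\mathrm{cost}_z(P,C)=\sum_{p\in P}d^z(p,C)$, where $d(p,C)$ is the Euclidean distance from $p$ to its nearest center. The cases $z=1$ and $z=2$ are $k$-MEDIAN and $k$-MEANS. A coreset is a small weighted set $S$ that can replace $P$ in every such evaluation (Har-Peled & Mazumdar, 2004; Feldman & Langberg, 2011). Its quality is measured by
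$$\mathsf{Err}(S)=\sup_C\frac{|\mathrm{cost}_z(S,C)-\mathrm{cost}_z(P,C)|}{\mathrm{cost}_z(P,C)}.$$

Measurement devices and privacy mechanisms often reveal only a perturbed copy $\widehat P$ of $P$. The manuscript *Coresets for Clustering with Noisy Data*, cited below as CCND, studies coresets in this setting. Suppose that each point, with probability $\theta$, receives noise of variance one in every coordinate. CCND shows that an $\varepsilon$-coreset of $\widehat P$ for $k$-MEANS has
$$\mathsf{Err}(S)=O\Big(\varepsilon+\tfrac{\theta nd}{\mathsf{OPT}}+\sqrt{\tfrac{\theta nd}{\mathsf{OPT}}}\Big),$$
where $\mathsf{OPT}$ is the optimal cost of $P$. It also shows that $\widehat P$ itself incurs the middle term. This term does not shrink as more data of the same kind arrive. CCND and Huang et al. (2025) therefore turn to a weaker guarantee about near-optimal centers, which they prove for separated or stable datasets. CCND asks what can be done without such assumptions.

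We ask whether the original guarantee can be recovered by a set that is *computed* from $\widehat P$, without being a subset of it. There are three obstacles.

1. The noise on a point can be $\sqrt d$ times longer than the radius of the whole dataset, so individual points cannot be located.
2. We cannot expect to recover the distribution of $P$ in Wasserstein distance. For a general distribution, this takes exponentially many samples in $d$ even without noise.
3. Algorithms for mixture models assume that the clean distribution has $k$ atoms. Here it is arbitrary, and $k$ restricts only the queries.

**Our contributions.** We prove that $k$-center queries see little more than the moments of degree $O(\log k)$ of a bounded distribution, in any dimension (Theorem 3.6). The proof constructs a coreset from those moments. It leads to two results, stated here for fixed $\varepsilon$ and $z$ and for known noise.

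- For data in a known ball of radius $R$ and noise of scale $O(R)$, we obtain error $\varepsilon(\mathrm{cost}+nR^z)$ from $\mathrm{poly}(d)\,k^{O(\log\log k)}$ points, in comparable time (Theorem 3.1). For $k$-MEANS with $\mathsf{OPT}=\Omega(nR^2)$, this gives $\mathsf{Err}(S)\le\varepsilon$ in both noise models of CCND, for every $\theta$ (Corollary 3.2).
- For arbitrary data, $k$-MEANS and Gaussian noise of variance $\sigma^2$, we obtain error $\varepsilon(\mathrm{cost}+n\sigma^2)$ from $\mathrm{poly}(d)\exp(\tilde O(k^{1/3}))$ points (Theorem 3.3). We give no running time bound for this estimator.

For Gaussian noise and sufficiently large $d$, lower bounds show that the exponents $\log\log k$ and $1/3$ are the right ones (Theorems 3.4 and 3.5).

## 2 MODEL

**Notation.** The dataset $P=\{p_1,\dots,p_n\}$ is a fixed multiset. Center sets are nonempty subsets of $\mathbb R^d$ with at most $k$ points, and we assume $k\ge3$. We write $\mathrm{cost}$ for $\mathrm{cost}_2$, $\mathbb B$ for the closed unit ball, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. Logarithms are natural. Running times are in the real-arithmetic model, with random access to the input.

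**Coresets with an additive term.** Since $\mathsf{OPT}$ can be zero, a guarantee for all datasets needs some additive error.

**Definition 2.1 (Coreset at a scale)** *A finite set $S$ with nonnegative weights is an $\varepsilon$-coreset of $P$ at scale $R$ if every center set $C\subset\mathbb R^d$ satisfies*
$$|\mathrm{cost}_z(S,C)-\mathrm{cost}_z(P,C)|\le\varepsilon\,\big(\mathrm{cost}_z(P,C)+nR^z\big).$$
*We allow $S\subset\mathbb R^{d+1}$, identifying $\mathbb R^d$ with $\mathbb R^d\times\{0\}$.*

Such a set has $\mathsf{Err}(S)\le\varepsilon(1+nR^z/\mathsf{OPT})$. The extra coordinate follows Sohler & Woodruff (2018). For $z=2$ it just adds one constant to all costs, as in Feldman et al. (2013).

Every finite weighted Euclidean set has an ordinary $\varepsilon$-coreset of size $\tilde O(k\varepsilon^{-2z-2})$, which can be found in polynomial time with probability $0.99$ (Huang & Vishnoi, 2020). Applying this to $S$ replaces $\varepsilon$ by $3\varepsilon$ in Definition 2.1. We call this step *compression*. Any other noise-free construction could be used for it.

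**Noise models.** We observe $\widehat p_i=p_i+\xi_i$. The $\xi_i$ are independent copies of a random vector $\xi$, and the algorithm can draw further copies.

**Definition 2.2 (Noise of scale $\beta$)** *The noise has scale $\beta$ if at least one of the following holds.*

*(a) The coordinates of $\xi$ are independent, and each has $j$-th absolute moment at most $j!\,\beta^j$ for all integers $j\ge1$.*

*(b) The Poincaré inequality $\mathrm{Var}\,f(\xi)\le\beta^2\,\mathbb E\|\nabla f(\xi)\|^2$ holds for all smooth $f$.*

*(c) $\mathbb E\|\xi\|^j\le j!\,\beta^j$ for all integers $j\ge1$.*

In *noise model II* of CCND, the coordinates are independent and centered, with variance $\sigma^2$ and Bernstein constant $b$. This is case (a) with $\beta=\max\{\sigma,b\}$. In *noise model I*, a point receives such noise, with $\sigma=1$, with probability $\theta$, and is otherwise unchanged. Case (b) includes Gaussian noise with any covariance at most $\beta^2I$. In cases (a) and (b), $\|\xi\|$ may be of order $\beta\sqrt d$.

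## 3 THEORETICAL RESULTS

**Main results.** The first result is algorithmic.

**Theorem 3.1 (Denoising bounded data)** *Let $z\ge1$ and $\varepsilon\in(0,1/2)$. Suppose that $P$ lies in a known ball of radius $R$ and that the noise has known scale $\beta$. There is a threshold*
$$N=\begin{cases}d^{O(1)}\,(t+\beta/R)^{O(t)},\quad t=\varepsilon^{-2}\log(k/\varepsilon),& z=2,\\ d^{O(\varepsilon^{-4})}\,(t+\beta/R)^{O(t)},\quad t=\varepsilon^{-4}\log(k/\varepsilon),& z\ne2,\end{cases}$$
*with the following property. If $n\ge N$, an algorithm running in time $\mathrm{poly}(N)$ outputs, with probability at least $0.9$, an $\varepsilon$-coreset of $P$ at scale $R$ of size $\tilde O(k\varepsilon^{-2z-2})$. Hidden constants depend only on $z$.*

**Corollary 3.2** *Consider $k$-MEANS under noise model II, or under noise model I with any $\theta\in[0,1]$, with the noise law known. Treat $\varepsilon,\gamma,R,\sigma,b$ as positive constants. Suppose that $P$ lies in a known ball of radius $R$ and $\mathsf{OPT}\ge\gamma nR^2$. Then $d^{O(1)}k^{O(\log\log k)}$ points and time suffice to obtain $\mathsf{Err}(S)\le\varepsilon$ with probability at least $0.9$.*

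In this regime the term $\theta nd/\mathsf{OPT}$ of CCND is at least $\theta d/R^2$, so it grows with the dimension. The second result makes no assumption on $P$.

**Theorem 3.3 (Denoising arbitrary data)** *Let $z=2$ and $\varepsilon\in(0,1/2)$, and let the noise be $N(0,\sigma^2I)$ with $\sigma>0$ known. Suppose that*
$$n\ge d^{O(1)}\exp\Big(\min\{d,k\}^{1/3}\,(\varepsilon^{-1}\log k)^{O(1)}\Big).$$
*There is an estimator, not claimed to be efficient, that for every $P$ outputs with probability at least $0.9$ an $\varepsilon$-coreset $S\subset\mathbb R^d$ of $P$ at scale $\sigma$, of size $\tilde O(k\varepsilon^{-6})$.*

**The dependence on $k$ is nearly tight.** Below, $c_0>0$ is an absolute constant.

**Theorem 3.4 (Lower bound for bounded data)** *Let $k$ be sufficiently large, let $d\ge8\log_2k$, and let the noise be $N(0,\sigma^2I)$ with $\sigma\ge R$. Suppose that $n\le(\log k+\sigma/R)^{c_0\log k}$. For every algorithm that outputs a center set $C$, there is a dataset in the ball of radius $R$ with $\mathsf{OPT}=0$ such that, with probability at least $0.9$,*
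$$\mathrm{cost}_z(P,C)\ge0.9\,n\,(R/\sqrt2)^z.$$

When $\mathsf{OPT}=0$, the best centers for an $\varepsilon$-coreset at scale $R$ cost at most $2\varepsilon nR^z/(1-\varepsilon)$ on $P$. So for small fixed $\varepsilon$, Theorem 3.4 matches Theorem 3.1 up to the factor $\mathrm{poly}(d)$ and the constant in the exponent.

**Theorem 3.5 (Lower bound for arbitrary data)** *Let $z=2$, let the noise be $N(0,\sigma^2I)$, and let $\ell=\min\{d,k-1\}$ be sufficiently large. If $\ell\le n\le\exp(c_0\ell^{1/3})$, no estimator outputs a $\frac1{50}$-coreset at scale $\sigma$ with probability at least $0.9$ for every $n$-point dataset.*

**Proof overview.** Put $\phi(x)=(1,x)/\sqrt2\in\mathbb R^{d+1}$ and $T_q(\mu)=\int\phi(x)^{\otimes q}\,d\mu$. This tensor lists the moments of $\mu$ of degree at most $q$. Let $\mathcal F_k$ be the class of maxima of at most $k$ affine functions whose gradients have norm at most one. Both upper bounds come from the construction behind the following theorem.

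**Theorem 3.6 (Moments determine clustering costs)** *For finite nonnegative measures $\mu,\nu$ on $\mathbb B$, an integer $m\ge1$, and $f\in\mathcal F_k$,*
$$\Big|\int f\,d(\mu-\nu)\Big|\le\sqrt{\frac{8\log k}{m}}\,\max\{\mu(\mathbb B),\nu(\mathbb B)\}+(|f(0)|+3)\,2^m\,\|T_{2m}(\mu)-T_{2m}(\nu)\|.$$
*In particular, suppose that two probability measures on $\mathbb B$ have the same moments of degree at most $2m$. Then their expected $k$-MEANS costs differ by at most $6\sqrt{\log k/m}$ for every center set $C\subset\mathbb B$.*

To prove it, we draw $X\sim\mu$ and take up to $m$ random measurements of $X$, each with a likelihood that is *quadratic* in $X$. The law of the posterior mean of $X$ then depends only on $T_{2m}(\mu)$. The index of the center nearest to $X$ has entropy at most $\log k$. So at a typical time, revealing this index barely moves the posterior mean. Hence the law of the posterior mean preserves the cost of every $C$, up to one additive constant (Appendix B).

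For Theorem 3.1, we cancel the noise in the moments by adding copies of it multiplied by roots of unity. We estimate the moment tensor in a low-rank form, and sample posterior means from that form (Appendix C).

For Theorem 3.3, we evaluate the cost on the noisy points and correct its bias. The bias matters only for points near the centers of a rough clustering. We isolate these points with a radial cutoff and apply Theorem 3.6 to them. The cutoff is the only step that needs $\exp(\tilde O(k^{1/3}))$ points (Appendix D). The lower bounds are proved in Appendix E.

## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

In the settings of Theorems 3.1 and 3.3, enough data removes the effect of known noise, and the resulting coresets are as small as noise-free ones. The required amount of data is nearly polynomial in $k$ for bounded datasets, and stretched-exponential in $k$ for arbitrary ones.

Our results are theoretical, and their exponents are large. We have not determined the optimal dependence on $\varepsilon$ or the best polynomial in $d$. Theorem 3.1 measures additive error at the radius of the whole dataset. Theorem 3.3 avoids this, but it is inefficient and covers only Gaussian noise and $z=2$. An efficient version of Theorem 3.3 is a natural next step. We also do not treat unknown noise laws.

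## A ADDITIONAL RELATED WORK

**Clustering with noise.** Loustau (2013) minimizes a deconvolved $k$-MEANS objective under regularity assumptions on the clean density, with rates that depend on the dimension. Work on location mixtures gives strong guarantees when the clean distribution has $k$ atoms, that is, when $\mathsf{OPT}=0$ (Doss et al., 2020; Liu & Li, 2022; Diakonikolas & Kane, 2024; Kalavasis et al., 2026; Tuan & Hiep, 2026). We need neither a density nor a bound on the number of atoms, and we preserve the costs of all center sets.

**Sources of the techniques.** The entropy argument in Appendix B follows the pinning lemma and stochastic localization (Raghavendra & Tan, 2012; Eldan, 2020; El Alaoui & Montanari, 2022). Barak et al. (2015) reweight by random polynomials to extract vectors from moments. Our additions are the quadratic measurement and its use to construct a coreset.

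Lemma C.1 extends the imaginary-noise device associated with Stefanski (1989). Lemma C.2 adapts the iterated projections of Liu & Li (2022) and Diakonikolas & Kane (2024), in the format of Oseledets (2011). It replaces their rank assumption by a trace bound.

Splitting a Gaussian observation into independent copies is standard, and Tuan & Hiep (2026) also use it to assign points to anchors. The exponent $1/3$ has the same origin as in noisy population recovery (De et al., 2017; Polyanskiy et al., 2017). Our lower bounds use moment matching in the manner of Regev & Vijayaraghavan (2017) and Wu & Yang (2016).

## B PROOF OF THEOREM 3.6: MOMENTS DETERMINE CLUSTERING COSTS

### B.1 PROBING A RANDOM POINT

For $g\in\{\pm1\}^d$ and $x\in\mathbb B$, define
$$L(g,x)=1+\sum_ig_ix_i+\sum_{i<j}g_ig_jx_ix_j=\tfrac12\big[(1+\langle g,x\rangle)^2+1-\|x\|^2\big].$$
The second expression is nonnegative, and the first is an expansion in orthonormal characters. So $L(\cdot,x)$ is a probability density with respect to the uniform law, with mean square at most $3$. We call a sample $g$ from it a *probe* of $x$. For every unit vector $u$, a probe satisfies
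$$\mathbb Eg=x,\qquad \mathbb E\langle u,g\rangle^2=1+2\sum_{i<j}u_iu_jx_ix_j\le1+\langle u,x\rangle^2\le2.\tag{1}$$

Fix integers $m\ge1$ and $h\ge0$. An *outcome* is a tuple $\omega=(b_1,\dots,b_h,\tau,g_1,\dots,g_\tau)$ with $b_i\in\{\pm1\}$, $\tau\in\{0,\dots,m-1\}$ and $g_t\in\{\pm1\}^d$. Under the *reference law*, each entry is drawn uniformly and independently. We write $\mathbb E_0$ for its expectation. Put
$$W(\omega,x)=\prod_{i=1}^h\big(1+b_i(2\|x\|^2-1)\big)\prod_{t=1}^{\tau}L(g_t,x).$$

Let $X$ be a random point of $\mathbb B$. Given $X$, let $\omega$ have density $W(\cdot,X)$ with respect to the reference law. Thus $\tau$ is uniform, the $g_t$ are probes of $X$, and the $(1+b_i)/2$ are Bernoulli variables with mean $\|X\|^2$, all independent given $X$. The $b_i$ are needed only for $z\ne2$. Let $A=\mathbb E[X\mid\omega]$.

**Lemma B.1 (Posterior means preserve costs)** *For every $f\in\mathcal F_k$,*
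$$0\le\mathbb Ef(X)-\mathbb Ef(A)\le\sqrt{\frac{8\log k}m},\qquad \mathbb E|f(X)-f(A)|\le\frac2m+2\sqrt{\frac{8\log(k(2m+1))}m}.$$

**Proof:** We first show that every function $Y$ of $X$ with at most $K$ values satisfies
$$\mathbb E\big\|\mathbb E[X\mid\omega,Y]-A\big\|^2\le\frac{8\log K}m.\tag{2}$$
Generate $m$ probes independently of $\tau$, and put $H_t=(b_1,\dots,b_h,g_1,\dots,g_t)$. Let $\pi$ and $\pi'$ be the conditional laws of $g_{t+1}$ given $H_t$ and given $(H_t,Y)$. Both are mixtures of probe laws. By (1), their means are $a=\mathbb E[X\mid H_t]$ and $a'=\mathbb E[X\mid H_t,Y]$. For a unit vector $u$, Cauchy–Schwarz and (1) give
$$\langle u,a'-a\rangle^2\le\sum_g\big(\sqrt{\pi'(g)}-\sqrt{\pi(g)}\big)^2\sum_g\langle u,g\rangle^2\big(\sqrt{\pi'(g)}+\sqrt{\pi(g)}\big)^2\le8\,\mathrm{KL}(\pi'\|\pi).$$
Hence $\mathbb E\|a'-a\|^2\le8I(Y;g_{t+1}\mid H_t)$. By the chain rule, these mutual informations sum to at most $\log K$. Averaging over $t<m$ proves (2).

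Write $f(x)=\max_j(\langle v_j,x\rangle+o_j)$, and let $J$ be the first maximizing index at $X$. Then
$$f(X)-f(A)\le\langle v_J,X-A\rangle.$$
The right side has the same expectation as $\langle v_J,\mathbb E[X\mid\omega,J]-A\rangle$. So (2) with $Y=J$ gives the first upper bound. The lower bound is Jensen's inequality.

Next take $Y=(J,\lfloor m\langle v_J,X\rangle\rfloor)$, which has at most $k(2m+1)$ values. Given $Y$, the number $\langle v_J,X\rangle$ lies in an interval of length $1/m$. Therefore
$$f(X)-f(A)\le1/m+\|\mathbb E[X\mid\omega,Y]-A\|.$$
Since $f(X)-f(A)$ has nonnegative mean, its expected absolute value is at most twice its expected positive part. Applying (2) finishes the proof. $\square$

### B.2 POSTERIOR MEANS FROM MOMENTS

**Lemma B.2** *Let $q=2(m+h)$. There are linear maps $\mathcal U_\omega:(\mathbb R^{d+1})^{\otimes q}\to\mathbb R^{d+2}$ such that*
$$\mathcal U_\omega\,\phi(x)^{\otimes q}=W(\omega,x)\,(1,x,\|x\|^2),\qquad \mathbb E_0\|\mathcal U_\omega T\|^2\le4^m(24d)^h\,d\,\|T\|^2\ \text{ for all }T.$$
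*The last factor $d$ can be omitted if the last output coordinate is omitted. Each $\mathcal U_\omega$ is a tensor product of explicit maps on consecutive pairs of modes.*

**Proof:** Index matrices $H$ by $0,\dots,d$, and put $\mathrm{tr}'H=\sum_{i\ge1}H_{ii}$. We use the following linear maps. The last column bounds $\mathbb E_0\|\cdot\|^2/\|H\|^2$, by orthogonality of characters and $(\mathrm{tr}'H)^2\le d\sum_{i\ge1}H_{ii}^2$.

| Map | Value at $H=\phi(x)^{\otimes2}$ | Bound |
|---|---|---|
| $2(H_{00}+b(2\,\mathrm{tr}'H-H_{00}))$ | $1+b(2\lVert x\rVert^2-1)$ | $24d$ |
| $2(H_{00}+\sum_ig_iH_{0i}+\sum_{1\le i<j}g_ig_jH_{ij})$ | $L(g,x)$ | $4$ |
| $2H_{00}$ | $1$ | $4$ |
| $2(H_{00},H_{01},\dots,H_{0d},\mathrm{tr}'H)$ | $(1,x,\lVert x\rVert^2)$ | $4d$ |

The last bound becomes $4$ if the trace is omitted. Let $\mathcal U_\omega$ be the tensor product of $h$ maps of the first kind, $\tau$ of the second, $m-1-\tau$ of the third, and one of the fourth. Given $\tau$, these factors $G_i$ are independent, so $\mathbb E_0[\mathcal U_\omega^\top\mathcal U_\omega\mid\tau]=\bigotimes_i\mathbb E_0[G_i^\top G_i]$. The bounds therefore multiply. $\square$

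**Proof of Theorem 3.6:** Take $h=0$. Affine pieces with $o_j<f(0)-2$ are never maximal on $\mathbb B$, so we discard them. The others have $\|(o_j,v_j)\|\le|f(0)|+3$. Define
$$\Phi(\mu)=\mathbb E_0\max_j\Big\langle(o_j,v_j),\int W(\omega,x)(1,x)\,d\mu(x)\Big\rangle.$$
For $\mu\neq0$, Bayes' rule gives $\Phi(\mu)=\mu(\mathbb B)\,\mathbb Ef(A)$, where $X$ has law $\mu/\mu(\mathbb B)$. By Lemma B.1,
$$0\le\int f\,d\mu-\Phi(\mu)\le\mu(\mathbb B)\sqrt{8\log k/m},$$
and likewise for $\nu$. By Lemma B.2,
$$|\Phi(\mu)-\Phi(\nu)|\le(|f(0)|+3)\,2^m\|T_{2m}(\mu)-T_{2m}(\nu)\|.$$
This proves the inequality. For the last assertion, write $d^2(x,C)=\|x\|^2-2f(x)$, where $f(x)=\max_{c\in C}(\langle c,x\rangle-\|c\|^2/2)$ belongs to $\mathcal F_k$. $\square$

## C PROOF OF THEOREM 3.1: DENOISING BOUNDED DATA

Translate and rescale so that $P\subset\mathbb B$. From now on $\beta$ stands for $\beta/R$. Let $\mu$ be the uniform distribution on $P$.

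The algorithm reads $n_0$ observations at independent uniform indices. If $n\ge100n_0^2$, the indices are distinct with probability at least $0.99$. At a cost of $0.01$ in failure probability, we may therefore treat the observations as independent copies of $X+\xi$, with $X\sim\mu$.

### C.1 CANCELLING THE NOISE

Fix an integer $Q\ge1$ and let $\alpha=e^{2\pi\mathrm i/(Q+1)}$. Given an observation $x+\xi^{(0)}$, draw fresh noise vectors $\xi^{(1)},\dots,\xi^{(Q)}$ and form
$$w=x+\zeta,\qquad\zeta=\sum_{l=0}^Q\alpha^l\xi^{(l)}\in\mathbb C^d.$$

**Lemma C.1** *Let $x\in\mathbb B$ and $s\le Q$, and let $B$ be a tensor of order $s$ with $\|B\|\le1$. Then*
$$\mathbb E\langle B,\phi(w)^{\otimes s}\rangle=\langle B,\phi(x)^{\otimes s}\rangle,\qquad \mathbb E|\langle B,\phi(w)^{\otimes s}\rangle|^2\le V:=(1+4\beta Q^3)^{2Q}.$$

**Proof:** A cyclic shift of the $\xi^{(l)}$ shows that $\alpha\zeta$ has the same law as $\zeta$. Hence $\mathbb E\zeta^{\otimes j}=0$ for $1\le j\le Q$, which gives the first identity.

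We claim that every $B'\in(\mathbb C^d)^{\otimes j}$ with $j\le Q$ satisfies
$$\mathbb E|\langle B',\zeta^{\otimes j}\rangle|^2\le(4\beta Q^3)^{2j}\|B'\|^2.\tag{3}$$

*Case (c).* The $L^{2Q}$ norm of $\|\zeta\|$ is at most $(Q+1)\cdot2Q\beta\le4\beta Q^2$. So (3) follows from Cauchy–Schwarz.

*Case (a).* The coordinates of $\zeta$ are independent, and each has $L^{2Q}$ norm at most $4\beta Q^2$. For $I\in[d]^j$, let $\zeta_I$ be the corresponding monomial. Then $\mathbb E\zeta_I\overline{\zeta_{I'}}=0$ unless $I$ and $I'$ contain the same set of indices. Each $I$ has at most $j^j$ such partners. By Hölder's inequality, each expectation has modulus at most $(4\beta Q^2)^{2j}$. The left side of (3) is thus at most $j^j(4\beta Q^2)^{2j}\|B'\|^2$.

*Case (b).* We may assume that $B'$ is symmetric, with slices $B'_1,\dots,B'_d$. For $j\ge1$, the variable $\langle B',\zeta^{\otimes j}\rangle$ has mean zero. The tensorized Poincaré inequality, applied to its real and imaginary parts, gives
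$$\mathbb E|\langle B',\zeta^{\otimes j}\rangle|^2\le\beta^2(Q+1)j^2\sum_a\mathbb E|\langle B'_a,\zeta^{\otimes(j-1)}\rangle|^2.$$
Induction on $j$ gives (3).

Finally, expand $\phi(w)^{\otimes s}$ using $\phi(w)=\phi(x)+(0,\zeta)/\sqrt2$. Since $\|\phi(x)\|\le1$, we get $\binom sj$ terms of the form $\langle B',\zeta^{\otimes j}\rangle$ with $\|B'\|\le1$. By (3), their sum over all $j$ has $L^2$ norm at most $(1+4\beta Q^3)^s$. $\square$

### C.2 ESTIMATING THE MOMENT TENSOR

**Lemma C.2** *Let $Q=2q$ and $\eta\in(0,1)$. With $\mathrm{poly}(d,q,1/\eta)\,V$ observations and time, one can compute a representation of a tensor $\widehat T$ with $\mathbb E\|\widehat T-T_q(\mu)\|\le\eta$. From it, any $\mathcal U_\omega\widehat T$ can be computed in time $\mathrm{poly}(d,q,1/\eta)$.*

**Proof:** Put $r=\lceil(4q/\eta)^2\rceil$ and $n_1=\lceil4r^4(d+1)^2V\rceil$. Start with the scalar function $\phi_0=1$. For $s=1,\dots,q$, do the following.

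1. Let $F_s(x)=\phi_{s-1}(x)\otimes\phi(x)$.
2. Let $\widehat\Sigma_s$ be the real part of the average of $F_s(w)F_s(w)^\top$ over $n_1$ fresh observations. There is no complex conjugation.
3. Let the columns of $E_s$ be orthonormal top $r$ eigenvectors of $\widehat\Sigma_s$, or all eigenvectors if there are fewer than $r$. Put $\phi_s=E_s^\top F_s$.

Define isometries by $O_0=1$ and $O_s=(O_{s-1}\otimes I)E_s$, so that $\phi_s(x)=O_s^\top\phi(x)^{\otimes s}$. Let $\widehat y$ be the real part of the average of $\phi_q(w)$ over one more batch of $n_1$ observations. Set $\widehat T=O_q\widehat y$. We store only $\widehat y$ and the $E_s$. Contracting them from left to right, two modes at a time, computes $\mathcal U_\omega\widehat T$ in the stated time.

Condition on the batches before step $s$, and let $\Sigma_s=\mathbb E_XF_s(X)F_s(X)^\top$. Each entry of $F_sF_s^\top$ has the form $\langle B,\phi^{\otimes2s}\rangle$ with $\|B\|=1$. Lemma C.1 gives
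$$\mathbb E\|\widehat\Sigma_s-\Sigma_s\|\le r(d+1)\sqrt{V/n_1}\le1/(2r).$$
The matrix $\Sigma_s$ is positive semidefinite with trace at most one. With $\Pi_s=I-E_sE_s^\top$, Weyl's inequality therefore yields
$$\|\Pi_s\Sigma_s\Pi_s\|_{\rm op}\le1/r+2\|\widehat\Sigma_s-\Sigma_s\|.$$

Let $T^{(s)}=\mathbb E_X[O_s\phi_s(X)\otimes\phi(X)^{\otimes(q-s)}]$, so that $T^{(0)}=T_q(\mu)$. For random vectors $a$ and $v$, Cauchy–Schwarz in each coordinate of $v$ gives $\|\mathbb E\,a\otimes v\|^2\le\|\mathbb Eaa^\top\|_{\rm op}\,\mathbb E\|v\|^2$. Thus
$$\|T^{(s-1)}-T^{(s)}\|^2=\big\|\mathbb E_X[\Pi_sF_s(X)\otimes\phi(X)^{\otimes(q-s)}]\big\|^2\le\|\Pi_s\Sigma_s\Pi_s\|_{\rm op},$$
which has expectation at most $2/r$. Also $\mathbb E\|\widehat T-T^{(q)}\|^2\le rV/n_1\le1/r$. The total expected error is at most $(\sqrt2q+1)/\sqrt r\le\eta$. $\square$

### C.3 CONSTRUCTING THE CORESET

Let $\delta\in(0,1/2)$, to be chosen at the end. Choose $m=\Theta(\delta^{-2}\log(k/\delta))$ so that both bounds of Lemma B.1 are at most $\delta$. Put $h=0$ if $z=2$, and $h=\lceil\delta^{-2}\rceil$ otherwise. Let
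$$\mathcal K=\{(a,s)\in\mathbb R^d\times\mathbb R:\|a\|^2\le s\le1\}.$$
This set is convex, and its points have norm at most $\sqrt2$.

**The algorithm.**

1. Compute $\widehat T$ by Lemma C.2, with $q=2(m+h)$ and $\eta=\delta/(2^m(24d)^{h/2}\sqrt d)$.
2. Put $\Gamma=2^h3^m/\delta$. Draw $M=\Theta(\Gamma^2\delta^{-2}kd\log(1/\delta))$ outcomes $\omega_i$ from the reference law. Compute $(\widehat Z_i,\widehat Y_i)=\mathcal U_{\omega_i}\widehat T\in\mathbb R\times\mathbb R^{d+1}$.
3. For each $i$ with $\widehat Z_i>0$, let $\widehat u_i=(a_i,s_i)$ be the point of $\mathcal K$ nearest to $\widehat Y_i/\widehat Z_i$. Add $(a_i,\sqrt{s_i-\|a_i\|^2})$ to $S$ with weight $n\widehat Z_i/M$.
4. Compress $S$.

We analyze $S$ before compression.

**Normalizing the costs.** For a center set $C$, let $\rho=d(0,C)+3$. On $\mathcal K$, define
$$D_C(a,s)=\rho^{-2}\min_{c\in C,\ \|c\|\le\rho}\big(s-2\langle a,c\rangle+\|c\|^2\big).$$
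The center nearest to $a\in\mathbb B$ has norm at most $\rho$. So $\rho^2D_C(a,s)$ is the squared distance from $(a,\sqrt{s-\|a\|^2})$ to $C$. The function $D_C$ is $1$-Lipschitz, takes values in $[0,1]$, and equals $s/\rho^2-f(a)$ for some $f\in\mathcal F_k$. Since $\rho\le d(x,C)+4$ for $x\in\mathbb B$,
$$n\rho^z\le5^z(\mathrm{cost}_z(P,C)+n).\tag{4}$$
Put $\psi(t)=t$ if $z=2$, and $\psi(t)=(\sqrt\delta/z)\max\{t,\delta\}^{z/2}$ otherwise. In both cases $F_C=\psi\circ D_C$ is $1$-Lipschitz with values in $[0,1]$.

**Error from taking posterior means.** Write $\mathcal U_\omega T_q(\mu)=Z(\omega)(1,u(\omega))$. Here $Z$ is the density of $\omega$, and $u=\mathbb E[(X,\|X\|^2)\mid\omega]\in\mathcal K$, chosen arbitrarily when $Z=0$. We have
$$\big|\mathbb EF_C(X,\|X\|^2)-\mathbb E_0[Z\,F_C(u)]\big|\le2\delta.\tag{5}$$
For $z=2$, the term $s/\rho^2$ cancels in expectation, and (5) follows from the first part of Lemma B.1. For $z\ne2$, the average of the $(1+b_i)/2$ estimates $\|X\|^2$ with mean square error at most $1/(4h)$. The conditional expectation does at least as well. So (5) follows from the second part of Lemma B.1.

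**Error from sampling.** Write $Z_i=Z(\omega_i)$ and $u_i=u(\omega_i)$. Jensen's inequality gives $\mathbb E_0Z^2\le2^h3^m$, and hence $\mathbb E_0(Z-\Gamma)_+\le\delta$. With probability $0.99$, the average of $(Z_i-\Gamma)_+$ is at most $100\delta$.

Each $D_C$ is a minimum of at most $k$ affine functions with coefficient vectors of norm at most $2$. So the functions $F_C$, together with the constant $1$, have a $\delta$-net in the supremum norm of size $(O(1)/\delta)^{k(d+2)}$. Apply Hoeffding's inequality to $\min\{Z,\Gamma\}F(u)$ for $F=1$ and for each $F$ in the net. With a further failure probability of $0.01$, we obtain
$$\Big|\frac1M\sum_iZ_iF(u_i)-\mathbb E_0[Z\,F(u)]\Big|=O(\delta)\quad\text{for }F=1\text{ and all }F=F_C.\tag{6}$$

**Error from estimating the moments.** If $\widehat Z_i>0$, then projection onto $\mathcal K$ gives
$$\widehat Z_i\|\widehat u_i-u_i\|\le\|\widehat Y_i-\widehat Z_iu_i\|\le\|\widehat Y_i-Z_iu_i\|+\sqrt2\,|\widehat Z_i-Z_i|.$$
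Consequently, for every $i$ and every $1$-Lipschitz $F:\mathcal K\to[0,1]$,
$$\big|(\widehat Z_i)_+F(\widehat u_i)-Z_iF(u_i)\big|\le3\,\|\mathcal U_{\omega_i}(\widehat T-T_q(\mu))\|,\tag{7}$$
where the first term is zero if $\widehat Z_i\le0$. By Lemma B.2, the right side has expectation at most $3\delta$. So its average over $i$ is $O(\delta)$ with probability $0.99$.

**Conclusion.** For $z=2$, (5)–(7) give $|\mathrm{cost}(S,C)-\mathrm{cost}(P,C)|=O(\delta)\,n\rho^2$ for all $C$.

For $z\ne2$, the case $F=1$ shows that $S$ has total weight $O(n)$. Also $|\max\{t,\delta\}^{z/2}-t^{z/2}|\le\sqrt\delta$ on $[0,1]$. The error is therefore $O(z\sqrt\delta)\,n\rho^z$.

By (4), it suffices to take $\delta=\Theta(\varepsilon)$ for $z=2$ and $\delta=\Theta_z(\varepsilon^2)$ otherwise. Including compression, the failure probability is at most $0.05$. The quantities $n_0$ and $M$ and the running time are all $d^{O(h+1)}(m+\beta)^{O(m)}$. Taking $N=100n_0^2$ proves Theorem 3.1. $\square$

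### C.4 PROOF OF COROLLARY 3.2

For model II, apply Theorem 3.1 with accuracy $\varepsilon\gamma/(1+\gamma)$.

For model I, rescale to the unit ball. Let $\xi'$ be the noise on a corrupted point. Its coordinates have variance $\sigma^2$ and scale $\beta$, both constants. Let $n_0$ be the number of observations that the algorithm reads for noise $\xi'$.

Suppose first that $d\ge8/\sigma^2+192(\beta/\sigma)^4\log(100n_0)$. The lower-tail inequality for sums of independent nonnegative variables gives
$$\Pr[\|\xi'\|\le2]\le\Pr[\|\xi'\|^2\le d\sigma^2/2]\le e^{-d\sigma^4/(192\beta^4)}\le1/(100n_0).$$
Add a fresh copy of $\xi'$ to each observation that lies in $\mathbb B$. With probability $0.99$, this affects exactly the uncorrupted points among those read. We have thus reduced to model II.

Otherwise, the noise satisfies Definition 2.2(c) with scale $\beta\sqrt d=O(\sqrt{\log n_0})$. Since $(\log n_0)^j\le j!\,n_0$ for all $j$, Theorem 3.1 again gives the threshold $d^{O(1)}k^{O(\log\log k)}$. $\square$

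## D PROOF OF THEOREM 3.3: DENOISING ARBITRARY DATA

Add and subtract a fresh $N(0,\sigma^2I)$ vector at each observed point. This produces two independent noisy copies of $P$, each of variance $2\sigma^2$. Rescale so that this variance is one. Put
$$\Lambda=\varepsilon^{-1}\log k\ge2,\qquad \ell=\min\{d,\ k+\lceil k/\varepsilon^2\rceil\}.$$
By choosing the constants in the hypothesis, we may assume that $n$ exceeds any fixed polynomial in $d$, $k$ and $1/\varepsilon$.

Call a quantity *negligible* if it is $O(\varepsilon)(\mathrm{cost}(P,C)+n)$ simultaneously for all $C$, with an absolute constant. We construct a function $\widehat F$ such that $\widehat F(C)-\mathrm{cost}(P,C)$ is negligible with probability $0.96$.

This suffices. The estimator chooses any $n$-point multiset $P'$ that satisfies the same inequalities in place of $P$. One exists, namely $P$. For small $\varepsilon$, the triangle inequality makes $P'$ an $O(\varepsilon)$-coreset of $P$ at scale $\sigma$. We then compress $P'$ and adjust $\varepsilon$ by a constant factor.

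### D.1 ROUGH CLUSTERING AND DIMENSION REDUCTION

Both steps use only the first copy. Write it as a matrix $Y=P+\Xi$ with rows $y_i$.

**Anchors.** Let $\Theta$ and $\Theta^\star$ be matrices with at most $k$ distinct rows that are nearest to $Y$ and to $P$, respectively. The difference $\Theta-\Theta^\star$ lies in one of $k^n$ fixed subspaces of dimension at most $kd+1$. By Gaussian concentration, with probability $0.99$ the projections of $\Xi$ onto all these subspaces have norm at most some $B=O(\sqrt{n\log k})$. Optimality of $\Theta$ gives
$$\|\Theta-P\|^2-\mathsf{OPT}\le2\langle\Xi,\Theta-\Theta^\star\rangle\le2B\big(\|\Theta-P\|+\sqrt{\mathsf{OPT}}\big).$$
So the rows $a_i$ of $\Theta$, which we call anchors, satisfy
$$\sum_i\|p_i-a_i\|^2=O(\mathsf{OPT}+n\log k).\tag{8}$$

**Projection.** We adapt the reduction of Feldman et al. (2013). Put $G=\sum_ip_ip_i^\top$, $H=G+nI$ and $\widehat H=\sum_iy_iy_i^\top$. In $H^{-1/2}(\widehat H-H)H^{-1/2}$, each of the two cross terms has expected squared norm at most $d^2/n$. The centered noise term has expected squared norm at most $2d^2/n$. With probability $0.99$, therefore,
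$$(1-\gamma)H\preceq\widehat H\preceq(1+\gamma)H,\qquad\gamma=\varepsilon^2/(kd).$$

Let $\Pi$ project onto the span $E$ of the top $\ell$ eigenvectors of $\widehat H$. Put $x_i=\Pi p_i$ and $\widehat\Delta=\mathrm{tr}((I-\Pi)\widehat H)-n(d-\ell)$. We claim that
$$\mathrm{cost}(P,C)-\sum_id^2(x_i,C)-\widehat\Delta\quad\text{is negligible.}\tag{9}$$
This is trivial if $\ell=d$, so suppose $\ell<d$. The optimal centers span at most $k$ dimensions. Hence the eigenvalues of $G$ beyond the $k$-th sum to at most $\mathsf{OPT}$, and $\lambda_{\ell+1}(G)\le\varepsilon^2\mathsf{OPT}/k$. Every unit vector $e\perp E$ then satisfies
$$e^\top Ge\le\frac{1+\gamma}{1-\gamma}\big(\lambda_{\ell+1}(G)+n\big)-n\le\frac{3\varepsilon^2}k(\mathsf{OPT}+n).$$
It follows that $|\widehat\Delta-\sum_i\|p_i-x_i\|^2|\le\gamma\,\mathrm{tr}((I-\Pi)H)$ is negligible.

Given $C$, let $e_i$ be the projection of $p_i$ onto the span of $(I-\Pi)C$. Then $\sum_i\|e_i\|^2\le3\varepsilon^2(\mathsf{OPT}+n)$. Moreover,
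$$d^2(p_i,C)=d^2(x_i+e_i,C)+\|p_i-x_i\|^2-\|e_i\|^2,$$
$$|d^2(x_i+e_i,C)-d^2(x_i,C)|\le2\|e_i\|\,d(p_i,C)+\|e_i\|^2.$$
Summing and applying Cauchy–Schwarz proves (9). It also shows that $\sum_id^2(x_i,C)=O(\mathrm{cost}(P,C)+n)$.

From now on, condition on the first copy and replace each anchor by its projection onto $E$. Then (8) holds with $x_i$ in place of $p_i$. Projecting the second copy gives points $x_i+\xi_i$, where the $\xi_i$ are independent standard Gaussians in $E$.

### D.2 THE COST OF THE NOISY POINTS

For $x\in E$ and a standard Gaussian $\xi$ in $E$, define the bias
$$b_C(x)=d^2(x,C)+\ell-\mathbb Ed^2(x+\xi,C)=\mathbb E\max_{c\in C}\big[2\langle\xi,c-x\rangle-\|c-x\|^2+d^2(x,C)\big].$$
Let $G_x=\max_{c\in C}|\langle\xi,c-x\rangle|/\|c-x\|$, with $0/0=0$. Then $\mathbb EG_x^2=O(\log k)$. For $r\ge r_0\ge0$ we have $2G_xr-r^2+r_0^2\le2G_xr_0+G_x^2$. Hence
$$0\le b_C(x)\le\varepsilon\,d^2(x,C)+O(\Lambda).\tag{10}$$

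We next show that, with probability $0.99$,
$$\sum_i\big[d^2(x_i+\xi_i,C)-\mathbb Ed^2(x_i+\xi,C)\big]\quad\text{is negligible.}\tag{11}$$
Divide this sum by the deterministic number $w_C=(\sum_id^2(x_i,C)+n)^{1/2}$. By symmetrization, the expected supremum of its absolute value is at most $\mathbb E\sup_C|\langle s,u(C)\rangle|/w_C$. Here $s$ is a vector of random signs, and
$$u_i(C)=d^2(x_i+\xi_i,C)-d^2(x_i+\xi_i',C)$$
for independent copies $\xi_i'$. If $M=1+\max_i\max\{\|\xi_i\|,\|\xi_i'\|\}$, then $\|u(C)\|\le8M^2w_C$.

Fix the $2n$ noisy points. Their nearest-center labels are determined by fewer than $k^2$ halfspaces, so there are $n^{O(k^2d)}$ possible labelings. For each labeling, $u(C)$ is affine in the vectors $(c,\|c\|^2)$, $c\in C$. It therefore lies in a fixed subspace of dimension at most $k(d+1)+1$. Hoeffding's inequality on $\frac12$-nets of the unit spheres of these subspaces gives
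$$\mathbb E_s\sup_C\frac{|\langle s,u(C)\rangle|}{w_C}=O\big(M^2k\sqrt{d\log n}\big).$$
Since $\mathbb EM^2=O(d+\log n)$ and $w_C\le w_C^2/\sqrt n$, Markov's inequality proves (11).

By (9) and (11), it remains to estimate $\sum_ib_C(x_i)$.

### D.3 A RADIAL CUTOFF

Put $m=\lceil8\Lambda^7\rceil$ and $\eta=2^{-m}/(4k\Lambda^5)$. Note that $\sqrt{8\log k/m}\le\Lambda^{-3}$. We identify $E$ with $\mathbb R^\ell$ when applying $\phi$.

**Lemma D.1** *There is a function $\chi:[0,\infty)\to[0,1]$, with $\chi\ge1-\Lambda^{-2}$ on $[0,\Lambda^2]$, and a randomized estimator with the following property. For every $v\in E$, given $v+\xi$, it estimates*
$$\chi(\|v\|^2)\,\mathbf 1[\|v\|\le6\Lambda]\;\phi\big(v/(6\Lambda)\big)^{\otimes2m}$$
*with bias of norm at most $\eta/2$ and expected squared norm at most $\exp(\ell^{1/3}\Lambda^{O(1)})$.*

**Proof:** Let $J=\Theta(\Lambda^8)$ be odd, with a sufficiently large constant. Put $K=\lceil\ell^{1/3}\rceil J$ and $\lambda=1/(6K^2\Lambda^2)$. Define a polynomial $\kappa$ of degree $K-1$ by
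$$\kappa(\cos^2\vartheta)=\frac{\sin^2K\vartheta}{K^2\sin^2\vartheta}.$$
On $[0,1]$ we have $0\le\kappa\le1$, $\kappa(1)=1$ and $\kappa(u)\le1/(K^2(1-u))$. Markov's polynomial inequality gives $|\kappa'|\le2K^2$ there. With $u=e^{-\lambda s}$, it follows that $\kappa(u)\ge2/3$ for $0\le s\le\Lambda^2$, and $\kappa(u)\le1/3$ for $s\ge36\Lambda^2$.

Set
$$\chi(s)=u\sum_{j>J/2}\binom Jj\kappa(u)^j(1-\kappa(u))^{J-j},\qquad u=e^{-\lambda s}.$$
By Hoeffding's inequality, $\chi(s)\ge1-\Lambda^{-2}$ for $s\le\Lambda^2$, and $\chi(s)\le e^{-J/18}e^{-\lambda s}$ for $s\ge36\Lambda^2$. The Chebyshev recurrence bounds the sum of the absolute coefficients of $\kappa$ by $9^K$. Thus
$$\chi(s)=\sum_{j=1}^{KJ}c_je^{-j\lambda s},\qquad\sum_j|c_j|\le e^{O(KJ)}.$$

Draw a fresh standard Gaussian $\xi'\in E$ and put $w=v+\xi+\mathrm i\xi'$. The estimator is the real part of
$$\Psi(w)=\chi(\langle w,w\rangle)\,\phi\big(w/(6\Lambda)\big)^{\otimes2m}.$$

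*Second moment.* Each $\lambda'=j\lambda$ lies in $[\lambda,\ 1/(24\ell^{1/3})]$. Gaussian integration gives
$$\mathbb E\big|e^{-\lambda'\langle w,w\rangle}\big|^4=(1-64\lambda'^2)^{-\ell/2}\exp\Big(-\frac{4\lambda'\|v\|^2}{1+8\lambda'}\Big)\le e^{\ell^{1/3}-2\lambda\|v\|^2}.$$
Also $\mathbb E(1+\|w\|^2)^{4m}\le(O(\|v\|^2+\ell+m))^{4m}$. Apply Cauchy–Schwarz to each term of $\Psi$ and maximize over $\|v\|$. This gives
$$\mathbb E\|\Psi(w)\|^2\le e^{O(KJ)}\,e^{\ell^{1/3}}\,(O(\ell m/\lambda))^{2m}\le\exp(\ell^{1/3}\Lambda^{O(1)}).$$

*Bias.* The function $\Psi$ is entire, and the law of $\xi+\mathrm i\xi'$ is invariant under multiplication by unit complex numbers. The mean value property gives $\mathbb E\Psi(w)=\Psi(v)$. So the bias is zero for $\|v\|\le6\Lambda$. Otherwise its norm is at most
$$e^{-J/18}\sup_{s\ge0}e^{-\lambda s}(1+s)^m\le e^{-J/18}(m/\lambda)^m.$$
Since $m=O(\Lambda^7)$ and $\log(m/\lambda)=O(\Lambda+\log J)$, our choice of $J$ makes this at most $\eta/2$. $\square$

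### D.4 CORRECTING THE BIAS

Let $\chi_i=\chi(\|x_i-a_i\|^2)\,\mathbf 1[\|x_i-a_i\|\le6\Lambda]$. By (8),
$$\sum_i(1-\chi_i)=O(\mathsf{OPT}+n\log k)/\Lambda^2.$$
Together with (10), this shows that $\sum_i(1-\chi_i)b_C(x_i)$ is negligible.

For each of the at most $k$ anchors $a$, define a measure on the unit ball of $E$ by
$$\mu_a=\frac1n\sum_{i:\,a_i=a}\chi_i\,\delta_{(x_i-a)/(6\Lambda)}.$$
Apply Lemma D.1 to the points assigned to $a$, sum the estimates, and divide by $n$. By Chebyshev's inequality and the hypothesis on $n$, with probability $0.99$ this estimates every $T_{2m}(\mu_a)$ within $\eta$.

Among nonnegative measures of mass at most one on the ball, let $\nu_a$ have moment tensor nearest to this estimate. Then
$$2^m\|T_{2m}(\mu_a)-T_{2m}(\nu_a)\|\le1/(2k\Lambda^5).\tag{12}$$
Write $|\cdot|$ for total mass. The mass of a measure is $2^m$ times one entry of its moment tensor, so the right side of (12) also bounds the difference between $|\mu_a|$ and $|\nu_a|$.

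Discard $a$ if $|\nu_a|<1/(k\Lambda^2)$. The measures $\mu_a$ of discarded anchors have total mass at most $2/\Lambda^2$. By (10), their contribution to $\sum_i\chi_ib_C(x_i)$ is negligible. For a retained anchor, $|\nu_a|\le2|\mu_a|$, and the right side of (12) is at most $\Lambda^{-3}|\mu_a|$.

Fix a retained anchor $a$ and a center set $C$. For $v$ in the unit ball of $E$,
$$b_C(a+6\Lambda v)=\mathbb Ef_\xi(v)-f_0(v),\qquad f_\xi(v)=\max_{c\in C}\big[2\langle6\Lambda v+\xi,c-a\rangle-\|c-a\|^2\big].$$
Fix $\xi$, and put $B=6\Lambda+G_a$ and $\rho=d(a,C)+2B$. Compare a maximizing center $c$ with the center nearest to $a$. This gives $(\|c-a\|-B)^2\le(d(a,C)+B)^2$, so $\|c-a\|\le\rho$.

After dropping all farther centers, $f_\xi/\rho^2$ belongs to $\mathcal F_k$ and has absolute value at most $2$ at the origin. Theorem 3.6 now gives
$$\Big|\int f_\xi\,d(\mu_a-\nu_a)\Big|=O(\Lambda^{-3}\rho^2|\mu_a|).$$
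This includes the case $\xi=0$. Moreover, $\mathbb E\rho^2=O(d^2(a,C)+\Lambda^2)$, and $d(a_i,C)\le d(x_i,C)+6\Lambda$ whenever $\chi_i>0$. Therefore
$$n\sum_{a\text{ retained}}\Big|\int b_C(a+6\Lambda v)\,d(\mu_a-\nu_a)(v)\Big|\le O(\Lambda^{-3})\sum_i\big(d^2(x_i,C)+\Lambda^2\big),$$
which is negligible. Combining this with (9) and (11), the function
$$\widehat F(C)=\widehat\Delta+\sum_id^2(x_i+\xi_i,C)-n\ell+n\sum_{a\text{ retained}}\int b_C(a+6\Lambda v)\,d\nu_a(v)$$
differs negligibly from $\mathrm{cost}(P,C)$. It depends only on the observations and the estimator's own randomness. We used four events of probability $0.99$, so Theorem 3.3 follows. $\square$

## E LOWER BOUNDS

### E.1 PROOF OF THEOREM 3.4

Rescale so that $R=1$ and $\sigma\ge1$. Put $s=\lfloor\log_2k\rfloor$, $r=8s$ and $t=\lfloor s/8\rfloor$. We work in $r$ of the coordinates and set the others to zero.

Choose $b_1,\dots,b_r\in\mathbb F_2^s$ so that any $t$ of them are linearly independent. This can be done greedily, because each step excludes at most $(er/t)^t\le(64e)^{s/8}<2^s$ vectors. For $v\in\mathbb F_2^r$, let $\mu_v$ be the law of
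$$r^{-1/2}\big((-1)^{v_j+\langle b_j,y\rangle}\big)_{j\le r},\qquad y\text{ uniform in }\mathbb F_2^s.$$
It has at most $k$ atoms. Its coordinates are $t$-wise independent, so its moments of degree at most $t$ agree with those of the uniform law $\mu_*$ on $\{\pm r^{-1/2}\}^r$.

Let $\mathcal N=N(0,\sigma^2I)$. The likelihood ratios of its translates by $x$ and $x'$ have inner product $e^{\langle x,x'\rangle/\sigma^2}$ in $L^2(\mathcal N)$. Thus
$$\|(\mu_v-\mu_*)*\mathcal N\|_1^2\le\sum_{j>t}\frac{\|\int x^{\otimes j}\,d(\mu_v-\mu_*)\|^2}{j!\,\sigma^{2j}}\le\frac8{t!\,\sigma^{2t}}.$$
For small $c_0$, this $L^1$ distance is $o(1/n)$ as $k\to\infty$, uniformly in $\sigma\ge1$.

Draw $v$ uniformly, and draw $p_1,\dots,p_n$ independently from $\mu_v$. Then $\mathsf{OPT}=0$. We bound the probability that the algorithm's output satisfies $d^2(p_1,C)\le1/2$, by modifying its input twice.

First, replace $\widehat p_2,\dots,\widehat p_n$ by independent samples of $\mu_**\mathcal N$. This changes the probability by $o(1)$. Second, replace $\widehat p_1$ by pure noise. By Cauchy–Schwarz, the probability before this second step is at most $\sqrt e$ times the square root of the probability after it.

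Now $C$ is independent of $p_1$, which has law $\mu_*$. The inequality $\|p_1-c\|^2\le1/2$ implies $c\ne0$ and $\langle p_1,c\rangle\ge\|c\|/\sqrt2$. By Hoeffding's inequality, some center satisfies it with probability at most $ke^{-r/4}=o(1)$.

The same argument applies to every index. So for large $k$, $\Pr[d^2(p_i,C)\le1/2]\le0.01$ for each $i$ in the original experiment. By Markov's inequality, with probability at least $0.9$, at least $0.9n$ points are farther than $1/\sqrt2$ from $C$. Some fixed dataset attains at least this probability. $\square$

### E.2 PROOF OF THEOREM 3.5

Rescale so that $\sigma=1$. Put $t=\lfloor\ell^{1/3}/100\rfloor$ and $M=100t^2\le\ell$. On $[1,M]$, let
$$g(s)=\frac{1-(1-s/\ell)^\ell}{s}.$$
Then $0\le g\le1$, $g(1)\ge0.63$ and $g(3)\le1/3$.

No polynomial of degree at most $t$ is within $0.1$ of $g$ throughout $[1,M]$. Such a polynomial would fall by more than $0.09$ between $1$ and $3$. But Markov's polynomial inequality bounds its derivative by $2.2t^2/(M-1)<0.023$.

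By duality, there are probability measures $\rho_0,\rho_1$ on $[1,M]$ with equal moments of degree at most $t$ and $\int g\,d(\rho_0-\rho_1)\ge0.2$. For $b\in\{0,1\}$, let $\nu_b$ have density $1/s$ with respect to $\rho_b$, with its remaining mass at $0$. The laws $\nu_0$ and $\nu_1$ have mean one, second moment at most $M$, and equal moments of degree at most $t+1$.

Define $\mu_b$ by drawing $s\sim\nu_b$, and then $x\in\{0,1\}^\ell$ with independent coordinates of mean $s/\ell$. Pad $x$ with zeros to dimension $d$. For $C=\{0,e_1,\dots,e_\ell\}$ we have $d^2(x,C)=\|x\|^2-\mathbf 1[x\ne0]$. Hence
$$\mathbb E_{\mu_b}d^2(x,C)=1-\int g\,d\rho_b,\qquad\mathrm{Var}_{\mu_b}\,d^2(x,C)\le1+M.$$
Draw the points of $P$ independently from $\mu_b$. Since $n\ge\ell$ and $M=O(\ell^{2/3})$, the number $\mathrm{cost}(P,C)/n$ is within $0.01$ of its mean with probability $1-o(1)$. A $\frac1{50}$-coreset at scale one then estimates that mean within $0.06$, and so identifies $b$.

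It remains to show that $b$ cannot be identified. Given $s$, the likelihood ratio of a noisy point against pure noise is
$$\prod_{j\le\ell}\Big(1+\frac s\ell\big(e^{y_j-1/2}-1\big)\Big).$$
The ratios for $s$ and $s'$ have inner product $(1+(e-1)ss'/\ell^2)^\ell$. So the squared $L^1$ distance between the two noisy laws is at most
$$\sum_{j>t}\binom\ell j\Big(\frac{e-1}{\ell^2}\Big)^j\Big(\int s^j\,d(\nu_0-\nu_1)\Big)^2\le\sum_{j>t}\Big(\frac{e(e-1)M^2}{\ell t}\Big)^j\le20^{-t}.$$
For small $c_0$ we have $n\le2^t$. The two laws of $\widehat P$ then have total variation distance $o(1)$, so no test identifies $b$ with probability $0.9-o(1)$. This proves Theorem 3.5. $\square$
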